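# Score Function Estimation under General Input Distributions: The Cost of Local Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Makkuva, Oh and Viswanath train one-hidden-layer networks on non-Gaussian inputs with a loss built from the score tensor $\nabla^m f/f$. They estimate this tensor by local likelihood and conjecture that their estimator is minimax rate-optimal. We determine the power of the dimension $d$ in the minimax spectral-norm error, and in the error of local likelihood, for every order $m$ and every integer smoothness $s>m$. Local likelihood is optimal at a prescribed point of a uniformly smooth density. On Stone's pointwise smoothness class it loses a factor $d^{m/2}$, whatever the kernel. At a point drawn from $f$, which is where the loss uses it, it loses a factor $d^{(s-m)/2}$, up to logarithms, for every unimodal kernel. In this last problem the minimax constant is only polylogarithmic in $d$. In particular, $(C\log d)^{d+2s}$ samples suffice to estimate the derivative tensors of $\log f$ at a typical point, while a prescribed point requires $(cd)^{d/2}$.

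## 1 Introduction

Many guarantees for training neural networks assume Gaussian inputs, and score functions offer a way around this assumption. For an input density $f$ on $\mathbb R^d$, the score function of order $m$ is the tensor
$$\mathcal S_m(x)=\frac{\nabla^m f(x)}{f(x)} .$$
Integration by parts turns the correlation of the label with $\mathcal S_m$ into an averaged derivative of the teacher network (Janzamin et al., 2015). Gao et al. (2018) use this identity to extend the loss of Ge et al. (2018) to general smooth inputs. Their loss needs $\mathcal S_4$ at each training input. Since $f$ is unknown, they introduce the local likelihood score function estimator (LLSFE).

Suppose that $\log f$ has $s>m$ derivatives, and put
$$k=s-m,\qquad r=\frac{k}{2s+d}.$$
Gao et al. bound the spectral-norm error of LLSFE from $n$ samples by $O_p(d^{m/2}n^{-r})$, and conjecture in their Remark 2 that LLSFE is minimax rate-optimal. For the exponent of $n$, this follows from the argument of Stone (1980). The remaining question is the factor in front. An estimator with error $\mathsf C\,n^{-r}$ needs $(\mathsf C/\varepsilon)^{(2s+d)/k}$ samples to reach a small error $\varepsilon$. A power of $d$ in $\mathsf C$ is therefore a factor $d^{\Theta(d)}$ in the sample size.

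We find this power for three formulations of the problem. The table gives the order of $\mathsf C$.

| Problem | Smoothness holds | Error is measured at | Best estimator | Best LLSFE |
|---|---|---|---|---|
| (T) | at the origin | the origin | $d^{k/2}$ | $d^{(k+m)/2}$ |
| (H) | everywhere | the origin | $d^{k/2}$ | $d^{k/2}$ |
| (D) | everywhere | a point $X\sim f$ | $1$ | $d^{k/2}$ |

The first two rows are sharp up to factors independent of $d$. The last row is sharp up to powers of $\log d$, and its last entry ranges over kernels that do not increase along rays from the origin.

Our contributions are the following.

- **Estimation at a prescribed point.** The conjecture holds in (H), including the dependence on $d$. It fails in (T) by exactly $d^{m/2}$. Combining many direction-specific local likelihood fits removes the loss.
- **Estimation at the data points.** In (D), a ratio of kernel estimators with a suitably designed oscillating kernel has no polynomial dependence on $d$, for tensors of any order. This is optimal up to logarithms. To reach the same small error, LLSFE needs $d^{(1/2-o(1))d}$ times as many samples, where $o(1)\to0$ as $d\to\infty$.

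**Related work.** Stone (1980, 1982) found the optimal exponents of $n$. Loader (1996) and Strähl et al. (2018) give fixed-dimension expansions of local likelihood, of which Lemma 3 is a version. For scalar functionals, linear estimators are nearly minimax (Donoho and Liu, 1991) and local polynomials are highly efficient (Fan et al., 1997). McDonald (2017) studies estimation of the density itself in growing dimension, under coordinatewise smoothness. In approximation theory, $L^2$ and uniform recovery are known to depend differently on $d$ (Kühn et al., 2014; Krieg, 2019).

The closest results concern the case $m=1$, $s=2$ of (D), with mean squared error in place of our error in probability. For subgaussian $f$, Wibisono et al. (2024) obtain the optimal exponent of $n$, with a factor of about $\sqrt{d\log n}$ in the root mean squared error. Under an additional condition on posterior covariances, Baliga (2026) determines the logarithm of the sample complexity up to a constant factor. At constant error this gives $e^{\Theta(d)}$ samples, which is better than our bound in that case. The lower bound in our Theorem 4 uses the same tools as Baliga's: a periodic random field, the Gaussian correlation inequality and Fano's inequality. Neither paper treats higher-order tensors, higher smoothness or local likelihood. Yakovlev et al. (2026) estimate the Hessian of $\log f$ under a low intrinsic dimension assumption.

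Several of our other tools are classical. We use bias cancellation across bandwidths (Schucany and Sommers, 1977), Fourier cutoff kernels (Davis, 1975), and finite propagation speed (Cheeger et al., 1982). We also average over rotations as in the study of minimal projections (Rudin, 1962), and fit many estimated linear forms at once (Juditsky and Nemirovski, 2020).

**Notations.** We write $u=\log f$, and $\phi$ for the standard Gaussian density. For a symmetric tensor $T$ of order $m$, let $T[v]=T(v,\dots,v)$. By Banach's theorem, its spectral norm is $\|T\|=\max_{|v|=1}|T[v]|$. Its Frobenius norm satisfies
$$\|T\|\le\|T\|_F\le d^{(m-1)/2}\|T\|.$$
For a tensor-valued function $W$, we put $\|W\|_2^2=\int\|W(z)\|_F^2\,dz$.

The integers $1\le m<s$ and the degree $p$ below are fixed. Positive constants $c,C$ depend only on them, and $d$ is assumed larger than such a constant. In the proofs, $O,o,O_P,o_P$ refer to $n\to\infty$ with $d$ and the kernel fixed.

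## 2 Score Function Estimation at a Prescribed Point

### 2.1 Local likelihood score function estimator (LLSFE)

The chain rule gives
$$\mathcal S_m=\nabla^m u+B_m(\nabla u,\dots,\nabla^{m-1}u),\tag{1}$$
where $B_m$ is a fixed linear combination of symmetrized tensor products.

Let $X_1,\dots,X_n$ be independent samples from $f$. Given a point $x$, a kernel $K$ and a bandwidth $h$, put $Z_l=(X_l-x)/h$. Let $\widehat P$ maximize
$$\sum_{l=1}^nK(Z_l)P(Z_l)-nh^d\int K(z)e^{P(z)}dz\tag{2}$$
over polynomials $P$ of degree at most $p$. LLSFE substitutes $h^{-j}\nabla^j\widehat P(0)$ for $\nabla^ju(x)$ in (1). Its value may be arbitrary when there is no maximizer.

**Assumption 1.**

(a) The degree satisfies $p\ge s-1$.

(b) $K$ is a probability density with $K(z)\le M_0e^{-|z|^p/M_0}$ for some $M_0$. It may depend on $d$ in any way, but not on $n$ or $x$.

(c) The bandwidth $h=h_n$ is deterministic, $h\to0$, and $nh^{d+2m}\to\infty$.

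Gao et al. take $p=s-1$. Part (b) allows every bounded kernel of compact support, and the Gaussian kernel when $p\le2$.

### 2.2 Smoothness classes and minimax constants

The **Hölder class** $\mathcal H$ consists of the densities $f=e^u$ with $u\in C^s$ and
$$\mathbb E_f|X|^2\le2d,\qquad \|\nabla^ju(x)\|\le2\quad\text{for all }x\text{ and }2\le j\le s .$$
Let $\mathcal H_0=\{f\in\mathcal H: f(0)\ge3^{-d}\}$. The numerical constants fix the scale of the data and leave room around $\phi$.

The **Taylor class** $\mathcal T$ imposes smoothness only around the origin, as in Stone (1980). It consists of the densities $f=e^u\le1$ with $u\in C^s$, $f(0)\ge3^{-d}$, $|\nabla u(0)|\le2\sqrt d$, $\|\nabla^ju(0)\|\le2$ for $2\le j\le s$, and
$$\Big|u(x)-\sum_{j<s}\frac{\nabla^ju(0)[x]}{j!}\Big|\le2|x|^s\quad\text{for all }x.$$
Lemma 1 shows that $\mathcal H_0\subset\mathcal T$. We study three problems:

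- **(T)** $f\in\mathcal T$ and $x=0$.
- **(H)** $f\in\mathcal H_0$ and $x=0$.
- **(D)** $f\in\mathcal H$ and $x=X$, where $X\sim f$ is independent of the sample.

Problem (D) describes the leave-one-out error at a training input. In each problem, the constant of a sequence of estimators $\widehat{\mathcal S}$ is
$$\mathsf C(\widehat{\mathcal S})=\inf\Big\{A:\ \limsup_{n\to\infty}\ \sup_f\ \mathbb P\big(\|\widehat{\mathcal S}(x)-\mathcal S_m(x)\|>An^{-r}\big)\le\tfrac1{10}\Big\}.$$
The minimax constant $\mathsf C^*$ is its infimum over all estimators. A subscript T, H or D indicates the problem.

### 2.3 Convergence rates

**Theorem 1.** We have $c\,d^{k/2}\le\mathsf C^*_{\rm H}\le\mathsf C^*_{\rm T}\le C\,d^{k/2}$.

The lower bound also holds for each finite $n$. For every estimator of $\mathcal S_m(0)$, or of $\nabla^mu(0)$, there is $f\in\mathcal H_0$ under which the error is at least
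$$c\min\{1,\sqrt d\,n^{-1/(2s+d)}\}^k$$
with probability at least $0.4$.

**Theorem 2.**

(i) Every LLSFE satisfying Assumption 1 has $\mathsf C_{\rm T}\ge c\,d^{(k+m)/2}$. Some LLSFE of degree $s-1$ has $\mathsf C_{\rm T}\le C\,d^{(k+m)/2}$.

(ii) With degree $s-1$, a suitably truncated Gaussian kernel and a suitable bandwidth, LLSFE has $\mathsf C_{\rm H}\le Cd^{k/2}$ and $\mathsf C_{\rm D}\le Cd^{k/2}$.

The proofs are in Appendix A. The factor $d^{m/2}$ in (i) comes from the monomial $\langle v,z\rangle^m$, which has maximum $1$ on the unit sphere but typical size $d^{-m/2}$. A Taylor remainder of that smaller size can cancel all of its low-degree moments. A kernel stretched along $v$ still detects the monomial, but no single kernel does so for every $v$.

**Remark 1.** If $s>2m$, Theorem 1 shows that no estimator has pointwise error $O_p(d^{m/2}n^{-r})$ with a hidden constant independent of $d$. If $s<2m$, Theorem 2(ii) improves the factor $d^{m/2}$ on the Hölder class. For $m=p=4$ and $s=5$, the best LLSFE constant has order $\sqrt d$ in (H) and $d^{5/2}$ in (T).

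## 3 Score Function Estimation at the Data Points

### 3.1 Design of the kernel

Gaussian smoothing controls the bias in spectral norm, but its variance is large. A Fourier cutoff has much smaller variance. However, Plancherel's identity controls its bias in Frobenius norm, which can exceed the spectral norm by $d^{(m-1)/2}$. We therefore smooth first, and then cut off only those frequencies that the smoothing has already reduced by a large power of $d$.

Choose $c_1,\dots,c_s$ with $\sum_lc_l=1$ and $\sum_lc_ll^i=0$ for $1\le i<s$. For a large constant $A_0$, put
$$q=\lceil80s\log d\rceil,\qquad \tau=A_0\sqrt q\;n^{-1/(2s+d)},\qquad h=\tau/\sqrt d .$$
Define a kernel $J$ by its Fourier transform:
$$\int J(z)e^{-i\langle\xi,z\rangle}dz=\mu(|\xi|)\exp\!\big(-(|\xi|/\sqrt q)^{2q}\big),\qquad \mu(t)=\sum_{l=1}^sc_le^{-l^2t^2/2}.$$
Let $\chi:\mathbb R^d\to[0,1]$ be a fixed smooth function of $|x|^2/d$, equal to $1$ for $|x|\le20\sqrt d$ and to $0$ for $|x|\ge30\sqrt d$. With $J_h=h^{-d}J(\cdot/h)$, set
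$$\widehat g(x)=\frac1n\sum_{l=1}^n\chi(X_l)J_h(x-X_l),\qquad \widehat{\mathcal S}(x)=\frac{\nabla^m\widehat g(x)}{\widehat g(x)}.\tag{3}$$

### 3.2 Theoretical results

**Theorem 3.** Let $n\ge(C\log d)^{2s+d}$ and $f\in\mathcal H$. With probability at least $0.95$ over the sample and an independent $X\sim f$, we have $\widehat g(X)>0$ and
$$\|\nabla^j\log\widehat g(X)-\nabla^j\log f(X)\|\le C\Big(\sqrt{\log d}\;n^{-1/(2s+d)}\Big)^{s-j}\qquad(1\le j\le m).$$

**Theorem 4.** We have $c(\log d)^{-1/2}\le\mathsf C^*_{\rm D}\le C(\log d)^{k/2}$. The estimator (3) satisfies the upper bound.

Call $K$ **unimodal** if $K(tz)\ge K(z)$ for all $z$ and $0<t\le1$. This includes the Gaussian, uniform and Epanechnikov kernels, in radial or product form and with any bandwidth matrix.

**Theorem 5.** Every LLSFE satisfying Assumption 1 with a unimodal kernel has
$$\mathsf C_{\rm D}\ge\frac{c\,d^{k/2}}{(\log d)^{(k+1)/2}} .$$

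The proofs are in Appendix B. For Theorem 5 we show that, at a given variance, a unimodal kernel resolves frequencies smaller by a factor of about $\sqrt d$ than a Fourier cutoff does. We then perturb $\phi$ by a random wave at the frequencies that the kernel misses.

**Remark 2.** At the smallest sample size in Theorem 3, the error already tends to zero as $d$ grows. Yet for Gaussian data the nearest sample is then typically at distance at least $c\sqrt d/\log d$ from $X$. At a prescribed point, Theorem 1 shows that a small constant error requires $(cd)^{d/2}$ samples.

## 4 Conclusion

Once the dimension is counted, local likelihood is minimax in (H) and polynomially suboptimal in (T) and (D). In (D), which is the problem relevant to the loss of Gao et al., the entire power of $d$ can be removed, and no estimator can gain a further power.

Some questions remain open. The powers of $\log d$ in Theorems 4 and 5 are not determined. Theorem 5 does not cover kernels that fail to be unimodal. Our results on LLSFE take $n\to\infty$ first and do not cover data-dependent bandwidths. Finally, all the lower bounds concern score estimation, and do not restrict methods that learn the network without estimating the score.

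## A Proofs of Section 2

### A.1 Preliminaries

We use two elementary bounds. A ball of radius $t\sqrt d$ has volume at most $(t\sqrt{2\pi e})^d$. If $f\propto\phi e^w$ with $|w|\le1$, then
$$\mathrm{KL}(f\,\|\,\phi)\le\frac{\mathrm{Var}_\phi(e^w)}{(\mathbb E_\phi e^w)^2}\le C\int w^2\phi .\tag{4}$$

**Lemma 1.** For $f\in\mathcal H$, let $G_f=\{x:|x|\le15\sqrt d,\ f(x)\ge100^{-d}\}$. Then $f\le1$, $\mathbb P_f(G_f)\ge0.98$, and $|\nabla u(x)|\le C(\sqrt d+|x|)$. Moreover, $\mathcal H_0\subset\mathcal T$.

*Proof.* The Hessian bound gives
$$1\ge f(x)\int e^{\langle\nabla u(x),y\rangle-|y|^2}dy=f(x)\,\pi^{d/2}e^{|\nabla u(x)|^2/4}.$$
Hence $f\le1$, and $|\nabla u|\le C\sqrt d$ on $G_f$. On $\mathcal H_0$ we also get $|\nabla u(0)|\le2\sqrt d$, so Taylor's theorem gives $\mathcal H_0\subset\mathcal T$. By Markov's inequality and the volume bound, $\mathbb P_f(G_f^c)\le2/225+0.63^d\le0.02$. In particular $G_f$ is nonempty. The gradient bound extends from $G_f$ because $\nabla u$ is $2$-Lipschitz. ∎

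**Lemma 2.** Let $Y$ be a centered Gaussian tensor of order $m$ with $\mathbb E\|Y\|_F^2=\sigma^2>0$. For every fixed tensor $T$,
$$\mathbb P\big(\|Y+T\|\le\sigma d^{-(m-1)/2}/20\big)\le0.1 .$$

*Proof.* If $\sigma_i^2$ are the covariance eigenvalues, then
$$\mathbb Ee^{-\lambda\|Y+T\|_F^2}\le\prod_i(1+2\lambda\sigma_i^2)^{-1/2}\le(2\lambda\sigma^2)^{-1/2}.$$
Taking $\lambda=200/\sigma^2$ gives $\mathbb P(\|Y+T\|_F\le\sigma/20)\le\sqrt e/20<0.1$. ∎

Let $(e_i)$ be an orthonormal basis in $L^2(K)$ of the polynomials of degree at most $p$, and let $\Pi$ be the orthogonal projection onto them. The basis has at most $Cd^p$ elements. Define the **equivalent kernel**
$$W(z)=K(z)\sum_ie_i(z)\,\nabla^me_i(0).$$
For every $\rho\in L^2(K)$, it satisfies
$$\int W\rho=\nabla^m(\Pi\rho)(0),\qquad\|W\|_2^2\le\|K\|_\infty\sum_i\|\nabla^me_i(0)\|_F^2.\tag{5}$$

Call $(f,x)$ **admissible** if $f\in\mathcal T$ and $x=0$, or if $f\in\mathcal H$ and $x\in G_f$. For such a pair, write $u(x+hz)=Q(z)+\rho(z)$, where $Q$ is the Taylor polynomial of degree $s-1$. Then $|\rho(z)|\le2h^s|z|^s$. Define the bias
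$$b_h(x)=h^{-m}\int W\rho=h^{-m}\int W(z)u(x+hz)\,dz-\nabla^mu(x).\tag{6}$$

**Lemma 3.** Under Assumption 1, along every sequence of admissible pairs, LLSFE satisfies
$$\widehat{\mathcal S}(x)-\mathcal S_m(x)=b_h(x)+\frac{\zeta_n}{\sqrt{nh^{d+2m}f(x)}}+o_P\big(h^k+(nh^{d+2m})^{-1/2}\big).$$
Here $\zeta_n$ converges in law to a centered Gaussian tensor $\zeta$ with covariance $\int W\otimes W$.

*Proof.* The objective (2) is strictly concave. Its critical point equation is $\Pi e^P=D_n$, where
$$D_n=\sum_ie_i\cdot\frac1{nh^d}\sum_le_i(Z_l)K(Z_l).$$
For admissible pairs, $100^{-d}\le f(x)\le1$, and the coefficients of $Q-u(x)$ are $O(h)$. Since $e^{Q+\rho}\le1$, the mean value theorem gives
$$|e^{Q+\rho}-e^Q-f(x)\rho|\le|\rho|\,\big(|Q-u(x)|+|\rho|\big)\max(1,e^Q).$$
Integrating with Assumption 1(b), we obtain
$$\mathbb ED_n=\Pi e^{Q+\rho}=\Pi e^Q+f(x)\Pi\rho+O(h^{s+1}).$$
Also $D_n-\mathbb ED_n=O_P((nh^d)^{-1/2})$.

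By Assumption 1(b), the map $P\mapsto\Pi e^P$ is smooth near the constant polynomials. Its derivative at the constant $u(x)$ is $f(x)$ times the identity. The inverse function theorem therefore gives, with probability tending to one, a critical point
$$\widehat P=Q+\Pi\rho+\frac{D_n-\mathbb ED_n}{f(x)}+o_P(\delta_n),\qquad\delta_n=h^s+(nh^d)^{-1/2}.$$
By concavity it is the maximizer.

The estimate of $\nabla^ju(x)$ thus has error $O_P(h^{-j}\delta_n)$. Since $h^{-m}\delta_n\to0$, the term $B_m$ in (1) contributes $o_P(h^{-m}\delta_n)$. Finally, $\nabla^mD_n(0)=(nh^d)^{-1}\sum_lW(Z_l)$ has covariance $(nh^d)^{-1}f(x)\big(\int W\otimes W+o(1)\big)$. Lindeberg's theorem applies because $W$ is bounded and $nh^d\to\infty$. ∎

Replacing $(K,h)$ by $(t^dK(t\,\cdot),th)$ leaves LLSFE unchanged and multiplies $\|W\|_2^2$ by $t^{d+2m}$. In lower bounds we may therefore assume that $\|W\|_2=1$.

**Lemma 4.** Let $1\le\beta\le d^s$.

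(a) Take $h=2000m\,n^{-1/(2s+d)}$ and suppose $\|W\|_2^2\le2^d$. Uniformly over admissible pairs with $\|b_h(x)\|\le\beta h^k$, the error exceeds $C\beta n^{-r}$ with probability at most $(10m)^{-d}+o(1)$. The same holds for the scalar $\widehat{\mathcal S}(x)[v]$, with the hypotheses imposed on $W[v]$ and $b_h(x)[v]$.

(b) Suppose $\|W\|_2=1$. If for all large $n$ some $f\in\mathcal T$ has $\|b_h(0)\|\ge\beta h^k$, then $\mathsf C_{\rm T}\ge c\beta$. If for all large $n$ some $f\in\mathcal H$ has $\|b_h(x)\|\ge\beta h^k$ on a subset of $G_f$ of probability at least $1/2$, then $\mathsf C_{\rm D}\ge c\beta$.

*Proof.* Since Lemma 3 holds along every sequence, its conclusion is uniform. By Skorokhod's representation we may replace $\zeta_n$ by $\zeta$.

(a) The noise term, multiplied by $n^r$, has second moment at most $100^d2^d(2000m)^{-d}=(10m)^{-d}$. Apply Markov's inequality.

(b) Lemma 2 gives $\|\zeta\|\ge d^{-m/2}/20$ with probability at least $0.9$. The law of $\zeta$ is symmetric, and $\max_\pm\|b\pm y\|\ge\max(\|b\|,\|y\|)$. Hence, at each point in question, with probability at least $0.45-o(1)$ the error is at least
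$$\frac12\max\Big\{\beta h^k,\ \frac{d^{-m/2}}{20\sqrt{nh^{d+2m}}}\Big\}\ \ge\ \frac12\,\beta^{1-2r}\Big(\frac{d^{-m/2}}{20}\Big)^{2r}n^{-r}\ \ge\ c\beta n^{-r}.$$
The first inequality takes a geometric mean with weights $1-2r$ and $2r$, which cancels $h$. The second uses $r\le k/d$. In both problems the overall probability is at least $0.225-o(1)$, which exceeds $1/10$. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Let $\varrho=\min\{1,\tfrac12\sqrt d\,n^{-1/(2s+d)}\}$. Fix a smooth $\chi_0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$, and put
$$w(x)=c_0\,\varrho^k\,x_1^m\,\chi_0(|x|^2/\varrho^2).$$
Differentiating along lines gives $\|\nabla^jw\|\le Cc_0\varrho^{s-j}$ for $0\le j\le s$. For a small constant $c_0$, both $\phi$ and $f\propto\phi e^w$ therefore lie in $\mathcal H_0$. By (4),
$$n\,\mathrm{KL}(f\|\phi)\le Cn\varrho^{2s+d}(e/d)^{d/2}\le Cd^s(\sqrt e/2)^d\le0.01 .$$
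The derivatives of $w$ of order below $m$ vanish at $0$. So both $\nabla^mu(0)$ and $\mathcal S_m(0)$ differ between the two densities by a tensor of norm $m!\,c_0\varrho^k$. Pinsker's inequality and Le Cam's two-point bound give the claim.

**Upper bound.** Take $p=s-1$ and $h$ as in Lemma 4(a). For a unit vector $v$, let $K_v$ be the density of $\sqrt d\,(tv+t'\theta)$. Here $t$, $t'$ and $\theta$ are independent and uniform on $[-1,1]$, on $[1,2]$ and on the unit sphere of $v^\perp$. Then $K_v\le1$, and $K_v$ is supported in $|z|\le3\sqrt d$.

Let $P$ have degree at most $p$. For fixed $\theta$, the function $P(\sqrt d(tv+t'\theta))$ is a polynomial in $(t,t')$. Its $m$-th derivative in $t$ at $(0,0)$ is $d^{m/2}\partial_v^mP(0)$. All norms on bivariate polynomials of degree at most $p$ are equivalent, so averaging over $\theta$ gives
$$|\partial_v^mP(0)|\le Cd^{-m/2}\|P\|_{L^2(K_v)}.\tag{7}$$
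Apply this to $P=\Pi\rho$, whose norm is at most $Ch^sd^{s/2}$. We obtain $|b_h(0)[v]|\le Cd^{k/2}h^k$. Also, $W[v]$ is $K_v$ times the Riesz representer of the functional in (7), so $\|W[v]\|_2\le C$.

Let $\mathcal N$ be a $1/(2m)$-net of the unit sphere with $|\mathcal N|\le(5m)^d$, and let $\widehat{\mathcal S}_v$ be LLSFE at $0$ with kernel $K_v$. By Lemma 4(a), with probability at least $1-2^{-d}-o(1)$,
$$\max_{v\in\mathcal N}\big|\widehat{\mathcal S}_v[v]-\mathcal S_m(0)[v]\big|\le Cd^{k/2}n^{-r}.$$
Output a symmetric tensor $T$ that minimizes $\max_{v\in\mathcal N}|T[v]-\widehat{\mathcal S}_v[v]|$. Every symmetric tensor $T'$ of order $m$ satisfies $\|T'\|\le2\max_{v\in\mathcal N}|T'[v]|$. The error of the output is therefore at most four times the last display. ∎

### A.3 Proof of Theorem 2

**Lower bound in (i).** Assume $\|W\|_2=1$. Let $v$ be uniform on the unit sphere. For $z\ne0$, put $Y=\sqrt d\,\langle v,z\rangle/|z|$. The law of $Y$ does not depend on $z$, and it converges with all moments to $\mathcal N(0,1)$ as $d\to\infty$.

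There is a smooth function $\eta$ with $\|\eta\|_\infty\le C$ and
$$\mathbb E\big[(Y^m-\eta(Y))\,Y^j\big]=0\qquad(0\le j\le m).\tag{8}$$
Indeed, take $\eta(t)=e^{-t^2}\sum_{i\le m}a_it^i$. The matrix $(\mathbb Ee^{-Y^2}Y^{i+j})_{i,j\le m}$ of the resulting linear system converges to a positive definite matrix, so the $a_i$ stay bounded.

Put $R=\sqrt d/10$ and $a=c_0d^{s/2}$. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ as follows. The function $\chi_1$ vanishes on $[0,R]$ and equals $1$ on $[2R,\infty)$. The function $\chi_2$ has compact support and equals $1$ on $[0,(2a)^{1/k}]$. Define
$$w_v(z)=a\,\chi_2(|z|)\,\Big(\frac{|z|}{\sqrt d}\Big)^m\big(Y^m-\chi_1(|z|)\eta(Y)\big).$$
This function is smooth, has compact support, and equals $a\langle v,z\rangle^m$ near $0$. For a small constant $c_0$,
$$|w_v(z)-a\langle v,z\rangle^m|\le a|z|^m\mathbf 1\{|z|^k\ge2a\}+Cad^{-m/2}|z|^m\mathbf 1\{|z|\ge R\}\le|z|^s.$$
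Hence both densities $f_\pm\propto\phi\exp(\pm h^sw_v(\cdot/h))$ lie in $\mathcal T$ when $h$ is small.

For fixed $z$, the conditional expectation of $W(z)[v]$ given $Y$ is a polynomial in $Y$ of degree at most $m$. This is because odd powers of the component of $v$ orthogonal to $z$ average to zero. By (8), $\mathbb E_v\big[W(z)[v]\,w_v(z)\big]=0$ whenever $|z|\ge2R$.

The ball $|z|<2R$ has volume at most $0.83^d$, and $|w_v|\le Cad^{m/2}$ on it. Cauchy–Schwarz gives
$$\mathbb E_v\int W(z)[v]\,w_v(z)\,dz\le Cad^{m/2}\,0.83^{d/2}\le a/2 .$$
Fix $v$ for which the integral is at most $a/2$. Since $\partial_v^mw_v(0)=m!\,a$, the perturbation contributes to (6) a tensor of norm at least $ah^k/2$. Its sign is opposite for $f_+$ and $f_-$, while the contribution of $\log\phi$ is the same for both. So one of the two densities has $\|b_h(0)\|\ge ah^k/2$. Lemma 4(b) gives $\mathsf C_{\rm T}\ge cd^{s/2}=cd^{(k+m)/2}$.

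**Upper bound in (i).** Let $K\le1$ be the density of $\sqrt d\,t\theta$, with $t$ uniform on $[1,2]$ and $\theta$ independent and uniform on the unit sphere. Let $P_m$ be the homogeneous part of degree $m$ of a polynomial $P$ of degree at most $s-1$. For $Z\sim\phi$,
$$\|\nabla^mP(0)\|_F^2\le m!\,\mathbb EP_m(Z)^2\le C\,\mathbb EP_m(\sqrt d\,\theta)^2\le C\|P\|_{L^2(K)}^2 .$$
The first step keeps only the top Hermite component. The second uses $\mathbb E|Z|^{2m}\le Cd^m$. The third is norm equivalence for univariate polynomials, applied along each ray.

Taking $P=\Pi\rho$ gives $\|b_h(0)\|\le Cd^{s/2}h^k$. Taking $P=e_i$ and using (5) gives $\|W\|_2^2\le Cd^p$. Apply Lemma 4(a).

**Part (ii).** First compute the equivalent kernel $W$ for $K=\phi$ and $p=s-1$. The Hermite coefficients of $\rho$ are given by the tensors $\mathbb E\nabla^i\rho(Z)$. Evaluating the Hermite polynomials at zero yields
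$$\int W\rho=\nabla^m(\Pi\rho)(0)=\sum_{0\le2j\le p-m}\frac{(-1/2)^j}{j!}\,\mathbb E\big[\Delta^j\nabla^m\rho(Z)\big].$$
For $f\in\mathcal H$, Taylor's theorem gives $\|\nabla^i\rho(z)\|\le2h^s|z|^{s-i}$. Each Laplacian costs at most a factor $d$ in spectral norm. The $j$-th term therefore has norm at most
$$2h^sd^j\,\mathbb E|Z|^{k-2j}\le Ch^sd^{k/2}.$$
Using the Hermite basis in (5) gives $\|W\|_2^2\le Cd^p$.

Now restrict $\phi$ to a ball centered at $0$ and renormalize, so that Assumption 1(b) holds. As the radius grows, the equivalent kernel converges to $W$ in $L^2$ and in $L^1(|z|^sdz)$. For a large enough radius, depending on $d$, both bounds persist. Lemma 4(a) now bounds $\mathsf C_{\rm H}$. It also bounds $\mathsf C_{\rm D}$, because $\mathbb P_f(G_f)\ge0.98$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3

The density can vary by a factor $e^{cd}$ over the relevant region, so we need a weighted substitute for Plancherel's identity. Write $D=\sqrt{-\Delta}$ and $\|v\|_\psi=\|e^{-\psi}v\|_2$.

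**Lemma 5.** Let $\psi$ be bounded and $\Lambda$-Lipschitz, with $0<6\Lambda\le a\le1$. Let $F$ be even and entire, with $|F(z)|\le Be^{-(\operatorname{Re}z)^2/4}$ on the strip $|\operatorname{Im}z|\le a$. Then for every multi-index $\alpha$ with $|\alpha|\le2s$,
$$\|\partial^\alpha F(D)v\|_\psi\le CBa^{-1}\|v\|_\psi .$$

*Proof.* The wave operator $\cos(tD)$ is a contraction on $L^2$ and enlarges supports by at most $|t|$. For $t\neq0$, partition space into the sets
$$E_l=\{l\Lambda|t|\le\psi<(l+1)\Lambda|t|\},\qquad l\in\mathbb Z .$$
The block $\mathbf 1_{E_l}\cos(tD)\mathbf 1_{E_{l'}}$ vanishes unless $|l-l'|\le2$, and in that case its weighted norm is at most $e^{3\Lambda|t|}$. Summing the five diagonals gives $\|\cos(tD)v\|_\psi\le5e^{3\Lambda|t|}\|v\|_\psi$.

We have $F(D)=\frac1{2\pi}\int\widehat F(t)\cos(tD)\,dt$, where $\widehat F$ is the one-dimensional Fourier transform. Shifting the contour gives $|\widehat F(t)|\le CBe^{-a|t|}$. Hence $F(D)$ has weighted norm at most $CB/a$. The same argument, applied to $z^{2i}F(z)$, gives this bound for $\Delta^iF(D)$ when $i\le2s$.

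Integration by parts gives
$$\|\nabla w\|_\psi^2\le\|w\|_\psi\|\Delta w\|_\psi+2\Lambda\|w\|_\psi\|\nabla w\|_\psi,$$
so $\|\nabla w\|_\psi\le C(\|w\|_\psi+\|\Delta w\|_\psi)$. Iterating, $\|\partial^\alpha w\|_\psi\le C\sum_{i\le|\alpha|}\|\Delta^iw\|_\psi$. Take $w=F(D)v$. ∎

We now prove the theorem. Its hypothesis on $n$, with $C$ chosen after $A_0$, makes $\tau\sqrt q$ smaller than any prescribed constant. Put
$$g=\chi f,\qquad\bar g(x)=\sum_{l=1}^sc_l\,\mathbb E\,g(x+lhZ),\qquad Z\sim\phi .$$
We compare $f$ with $\bar g$, then $\bar g$ with $\mathbb E\widehat g$, and then $\mathbb E\widehat g$ with $\widehat g$. Throughout, $0\le j\le m$.

**Step 1: Gaussian smoothing.** We claim that
$$\|\nabla^j(\bar g/f-1)(x)\|\le C\tau^{s-j}\qquad(x\in G_f).\tag{9}$$
Fix a unit vector $v$, and let $\partial_v$ act on $x$. For $0\le t\le sh\le1/(4\sqrt d)$, put
$$\Theta=u(x+tZ)-u(x),\qquad\Phi(t)=\mathbb E\,\partial_v^j\big[\chi(x+tZ)e^\Theta\big].$$
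The definition of $\mathcal H$ gives
$$|\partial_v\Theta|\le2t|Z|,\qquad|\partial_t\Theta|\le|\langle\nabla u(x),Z\rangle|+2t|Z|^2,\qquad|\partial_v^a\partial_t^b\Theta|\le4|Z|^b\quad(2\le a+b\le s).$$
Since $|\nabla u(x)|\le C\sqrt d$, each $\partial_v^a\partial_t^b\Theta$ with $1\le a+b\le s$ has $L^{4s}$ norm at most $Cd^{b/2}$. So does each $\partial_v^a\partial_t^b\chi(x+tZ)$ with $a+b\le s$. Moreover,
$$\mathbb Ee^{2\Theta}\le\mathbb E\exp\big(2t\langle\nabla u(x),Z\rangle+2t^2|Z|^2\big)\le C .$$
The chain rule and Hölder's inequality now give $|\Phi^{(s-j)}(t)|\le Cd^{(s-j)/2}$.

Because $\chi=1$ near $x$, we have $\partial_v^j(\bar g/f-1)(x)=\sum_lc_l\Phi(lh)-\Phi(0)$. The choice of the $c_l$ cancels the Taylor terms of order below $s-j$. What remains is at most $C(h\sqrt d)^{s-j}$, which proves (9).

**Step 2: the frequency cutoff.** Let
$$F(z)=z^{-2s}\mu(z)\big(1-e^{-(z/\sqrt q)^{2q}}\big),\qquad a=\frac1{8\sqrt q}.$$
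This function is even and entire. On the strip $|\operatorname{Im}z|\le a$ we have $|\mu(z)|\le Ce^{-(\operatorname{Re}z)^2/2}$, and there are two cases.

- If $|z|\le\sqrt q/2$, the last factor of $F$ has modulus at most $2\cdot4^{s-q}|z|^{2s}$.
- If $|z|>\sqrt q/2$, then $z$ makes an angle at most $\pi/(8q)$ with the real axis. Hence $\operatorname{Re}z^{2q}\ge0$, and the last factor has modulus at most $2$. Also $(\operatorname{Re}z)^2\ge q/4-1$.

In both cases $|F(z)|\le Ce^{-q/16}e^{-(\operatorname{Re}z)^2/4}$, and $e^{-q/16}\le d^{-5s}$.

Let $\psi$ be $u/2$ composed with the projection onto the ball $|x|\le30\sqrt d$. It is bounded, and it is $C\sqrt d$-Lipschitz by Lemma 1. On that ball, $e^{-2\psi}=1/f$. Comparing Fourier transforms gives
$$\bar g-\mathbb E\widehat g=(hD)^{2s}F(hD)g=(-1)^sh^{2s}\sum_{I\in[d]^s}\partial_IF(hD)\,\partial_Ig ,$$
where $\partial_I=\partial_{i_1}\cdots\partial_{i_s}$. The function $g$ is supported in the ball and satisfies $|\partial_Ig|\le Cd^{s/2}f$. Thus $\|\partial_Ig\|_\psi\le Cd^{s/2}$.

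After rescaling space by $h$, the Lipschitz constant of $\psi$ is at most $C\tau\le a/6$. Apply Lemma 5 to each of the $d^s$ terms and each of the $d^j$ tensor entries:
$$\Big(\int_{G_f}\frac{\|\nabla^j(\bar g-\mathbb E\widehat g)\|_F^2}{f}\Big)^{1/2}\le C\,d^{j/2}\,d^{s}\,d^{s/2}\sqrt q\;d^{-5s}h^{s-j}\le d^{-2s}\tau^{s-j}.\tag{10}$$

**Step 3: the variance.** Plancherel's identity and polar coordinates give
$$\|\nabla^jJ\|_2^2\le\Big(\frac C{\sqrt d}\Big)^dq^{d/2+j}\int_0^\infty t^{d+2j-1}e^{-2t^{2q}}dt\le\Big(\frac{C\sqrt q}{\sqrt d}\Big)^d .$$
For the last step, the integral is at most $\Gamma\big((d+2j)/(2q)\big)$, which is at most $C^d$ because $q\ge\log d$. Rescaling gives $\|\nabla^jJ_h\|_2^2\le\tau^{-2j}(C\sqrt q/\tau)^d$. Since $1/n=(\tau/(A_0\sqrt q))^{2s+d}$, a large enough $A_0$ gives
$$\mathbb E\int_{G_f}\frac{\|\nabla^j(\widehat g-\mathbb E\widehat g)\|_F^2}{f}\le\frac{100^d\|\nabla^jJ_h\|_2^2}{n}\le\Big(\frac C{A_0}\Big)^d\tau^{2(s-j)}\le d^{-4s}\tau^{2(s-j)}.\tag{11}$$

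**Step 4: combining the bounds.** By (10), (11) and Markov's inequality, with probability at least $0.95$ we have $X\in G_f$ and
$$\|\nabla^j(\widehat g-\bar g)(X)\|\le d^{-s}\tau^{s-j}f(X)\qquad(0\le j\le m).$$
On $G_f$ we have $\|\nabla^i(1/f)\|\le Cd^{i/2}/f$ for $i\le m$. The product rule and (9) then give
$$\|\nabla^j(\widehat g/f-1)(X)\|\le C\tau^{s-j}.$$
Since $\tau$ is small, $\widehat g(X)/f(X)\ge1/2$. The chain rule yields $\|\nabla^j\log(\widehat g/f)(X)\|\le C\tau^{s-j}$, as required. ∎

### B.2 Random waves

Both remaining lower bounds use the following field. Let $\nu$ be a finitely supported probability measure on $\mathbb R^d$ whose coordinates are independent, centered and bounded by $m+1$. Let the complex coefficients $\gamma_\xi$ have independent $\mathcal N(0,1)$ real and imaginary parts. Put
$$\widetilde U(y)=\sum_\xi\sqrt{\nu(\xi)}\,\gamma_\xi\,e^{i\langle\xi,y\rangle},\qquad U=\operatorname{Re}\widetilde U .$$

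**Lemma 6.** There is $L=C\sqrt{d\log d}$ such that, for each cube of side $2\pi$, the following holds with probability at least $1-d^{-d}$:
$$|\partial_v^j\widetilde U(y)|\le L\quad\text{for all $y$ in the cube, all unit $v$, and }0\le j\le s .$$

*Proof.* By Hoeffding's inequality, $\|\langle\xi,y\rangle\|_{L^{4s}(\nu)}\le C|y|$. The real and imaginary parts of $\partial_v^j\widetilde U(y)$ are therefore Gaussian processes with variance at most $C$. By Hölder's inequality, their increments have $L^2$ norm at most $C(|y-y'|+|v-v'|)$.

The index set has covering numbers at most $(C\sqrt d/\epsilon)^{2d}$. Dudley's bound shows that the expected supremum is at most $C\sqrt{d\log d}$. Gaussian concentration and a union bound over $j$ complete the proof. ∎

### B.3 Proof of Theorem 4

**Upper bound.** On the event in Step 4 above, $X\in G_f$ and the errors of order $j<m$ are $o(n^{-r})$. By (1), the error of (3) is at most $C\tau^k+o(n^{-r})$.

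**Lower bound.** Let $N=\lceil4n^{1/(2s+d)}\rceil$, and let $\nu$ be uniform on $N^{-1}\{-N,\dots,N\}^d$. The field has period $2\pi N$ in each coordinate, so one period consists of $N^d$ cubes of side $2\pi$. Let $\mathcal E$ be the event that the bound of Lemma 6 holds on all of them.

Each of these $N^d$ events is a symmetric convex set of coefficients $\gamma$. The Gaussian correlation inequality (Royen, 2014) states that the centered Gaussian measure of an intersection of such sets is at least the product of their measures. Hence
$$\mathbb P(\mathcal E)\ge\exp\big(-2(N/d)^d\big).$$

Use the law of $\gamma$ conditioned on $\mathcal E$ as a prior, and set
$$f_\gamma\propto\phi\,e^{w},\qquad w(x)=L^{-1}N^{-s}U(Nx),\qquad V_\gamma(x)=(\nabla^mU)(Nx).$$
On $\mathcal E$ we have $\|\nabla^jw\|\le N^{j-s}$ for $0\le j\le s$. Thus $f_\gamma\in\mathcal H$ for large $n$, and $f_\gamma/\phi\to1$ uniformly. By (4), $n\,\mathrm{KL}(f_\gamma\|\phi)\le C(N/4)^d$. By (1), uniformly on $|x|\le15\sqrt d$,
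$$\frac{\nabla^mf_\gamma}{f_\gamma}=\frac{\nabla^m\phi}{\phi}+L^{-1}N^{-k}\big(V_\gamma+O(1/N)\big).\tag{12}$$
It therefore suffices to bound the error in estimating $V_\gamma$.

Before conditioning, $\mathbb E\|V_\gamma(x)\|_F^2=\mathbb E_\nu|\xi|^{2m}\ge(d/3)^m$. For a fixed tensor field $T$, define
$$\ell(\gamma,T)=\int\min\Big\{1,\frac{\|V_\gamma(x)-T(x)\|}{c_1\sqrt d}\Big\}\phi(x)\,dx,\qquad c_1=\frac{3^{-m/2}}{20}.$$
Lemma 2 gives $\mathbb E_\gamma\ell\ge0.9$.

The density of $\phi$ reduced modulo $2\pi\mathbb Z^d$ is at most $(\sum_{i\in\mathbb Z}e^{-i^2/2})^d\le3^d$ times the uniform density. Parseval's identity therefore gives
$$\int\|V_\gamma-V_{\gamma'}\|_F^2\,\phi\le3^dd^m(2N)^{-d}|\gamma-\gamma'|^2 .$$
Thus $\ell(\cdot,T)$ is $(2/N)^{d/2}$-Lipschitz. By Gaussian concentration,
$$\mathbb P(\ell\le0.4\mid\mathcal E)\le\exp\big(-\tfrac18(N/2)^d+2(N/d)^d\big)\le\exp\big(-(N/3)^d\big).$$

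This bound holds for every fixed $T$. Fano's inequality then shows that every estimated field $\widehat T$ satisfies
$$\mathbb P\big(\ell(\gamma,\widehat T)\le0.4\big)\le\frac{C(N/4)^d+\log2}{(N/3)^d}\le\frac14 .$$
When $\ell>0.4$, the set where $\|V_\gamma-\widehat T\|>c_1\sqrt d/10$ has $\phi$-measure at least $0.3$. By (12), the error in estimating $\mathcal S_m(X)$ is therefore at least
$$c\sqrt d\,L^{-1}N^{-k}\ge c(\log d)^{-1/2}n^{-r}$$
with probability at least $\frac34\cdot0.3-0.01-o(1)>0.2$, averaged over the prior. The same then holds for some $f_\gamma$. ∎

### B.4 Proof of Theorem 5

Assume $\|W\|_2=1$. The rescaling that achieves this preserves unimodality.

**Step 1: unimodality limits cancellation in $W$.** For $1-1/d\le t\le1$ and any polynomial $P$,
$$\int P(tz)^2K(z)\,dz=t^{-d}\int P(y)^2K(y/t)\,dy\le4\int P^2K .$$
Suppose $\deg P\le p$, and interpolate $t\mapsto P(tz)$ at $p+1$ equally spaced points $t_i$ of this interval. This writes the homogeneous part of degree $m$ as $P_m(z)=\sum_ia_iP(t_iz)$, with $|a_i|\le Cd^p$. Thus $\|P_m\|_{L^2(K)}\le Cd^p\|P\|_{L^2(K)}$.

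Since $W(z)[z]=m!\,K(z)\sum_ie_i(z)\,(e_i)_m(z)$, Cauchy–Schwarz gives
$$\int|W(z)[z]|\,dz\le H,\qquad H:=Cd^{2p}.\tag{13}$$
This is the only use of unimodality.

**Step 2: frequencies that $W$ misses.** Let $\varphi_1$ be the density of a sum of $2m+2$ independent uniform variables on $[-\frac12,\frac12]$, and let $\varphi=\varphi_1^{\otimes d}$. The characteristic function of $\varphi$ is
$$\kappa(y)=\prod_i\Big(\frac{\sin(y_i/2)}{y_i/2}\Big)^{2m+2},\qquad0\le\kappa(y)\le\prod_i\Big(1+\frac{y_i^2}{12}\Big)^{-(m+1)}.$$
Put $\lambda=d/\log H\ge1$ and $\omega=A_1/\sqrt\lambda$, for a large constant $A_1$. Define the frequency response
$$M(\xi)=(i\omega)^{-m}\int W(z)e^{i\omega\langle\xi,z\rangle}dz .$$
An exact differentiator would have $M(\xi)=\xi^{\otimes m}$. We show that instead
$$\int\|M(\xi)-\xi^{\otimes m}\|_F^2\,\varphi(\xi)\,d\xi\ge cd^m.\tag{14}$$

Integrating by parts $m$ times gives
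$$(-1)^m\!\int\langle M,\nabla^m\varphi\rangle\,d\xi=\int W(z)[z]\,\kappa(\omega z)\,dz,$$
$$(-1)^m\!\int\langle\xi^{\otimes m},\nabla^m\varphi\rangle\,d\xi=d(d+1)\cdots(d+m-1).$$

We claim that the first quantity has absolute value at most $2$. By (13), the region where $\kappa(\omega z)\le1/H$ contributes at most $1$. On its complement, $\kappa\le H^\lambda\kappa^\lambda=e^d\kappa^\lambda$. To integrate there, use $|y|^{2m}\le d^m\prod_i(1+|y_i|^{2m})$ and the one-dimensional bound
$$\int(1+|t|^{2m})(1+t^2/12)^{-2(m+1)\lambda}dt\le C/\sqrt\lambda ,$$
which follows from $(1+t^2/12)^\lambda\ge1+\lambda t^2/12$. By Cauchy–Schwarz, the complement contributes at most
$$e^d\,\|W\|_2\Big(\int|z|^{2m}\kappa(\omega z)^{2\lambda}dz\Big)^{1/2}\le e^d\omega^{-m}d^{m/2}\Big(\frac C{\omega\sqrt\lambda}\Big)^{d/2}\le e^dd^m\Big(\frac C{A_1}\Big)^{d/2}\le1 .$$
This proves the claim, and so
$$\Big|\int\langle M-\xi^{\otimes m},\nabla^m\varphi\rangle\,d\xi\Big|\ge d^m/2.$$

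The density $\varphi_1$ is positive inside its support and vanishes to order exactly $2m+1$ at the endpoints. Hence $\int(\varphi_1^{(j)})^2/\varphi_1\le C$ for $j\le m$. Each of the $d^m$ entries of $\nabla^m\varphi$ differentiates at most $m$ factors, so $\int\|\nabla^m\varphi\|_F^2/\varphi\le Cd^m$. Cauchy–Schwarz now gives (14).

**Step 3: restriction to a lattice.** Write the integral in (14) as an average, over $\theta\in[0,1)^d$, of sums over $\theta+\mathbb Z^d$. For some $\theta$, the weights $\nu(\xi)=\varphi(\xi)$ on $\theta+\mathbb Z^d$ satisfy
$$\sum_\xi\nu(\xi)\,\|M(\xi)-\xi^{\otimes m}\|_F^2\ge cd^m.\tag{15}$$
The Fourier transform of $\varphi_1$ and its derivative vanish on $2\pi\mathbb Z\setminus\{0\}$. By Poisson summation, for every real $t$,
$$\sum_{i\in\mathbb Z}\varphi_1(t+i)=1,\qquad\sum_{i\in\mathbb Z}(t+i)\,\varphi_1(t+i)=0 .$$
So $\nu$ is a probability measure of the kind required in Section B.2. For its field, $|\partial_v^j\widetilde U|$ has period $2\pi$ in each coordinate. The bound of Lemma 6 therefore holds on all of $\mathbb R^d$, on an event $\mathcal E$ of probability at least $1-d^{-d}$.

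**Step 4: the hard density.** Let
$$f\propto\phi\,e^w,\qquad w(x)=L^{-1}(h/\omega)^s\,U(\omega x/h).$$
On $\mathcal E$ we have $\|\nabla^jw\|\le(h/\omega)^{s-j}$ for $0\le j\le s$. Thus $f\in\mathcal H$ for large $n$, and $f/\phi\to1$ uniformly.

By (6), $b_h(x)$ is the sum of a deterministic tensor, which comes from $\log\phi$, and
$$L^{-1}(h/\omega)^k\,\operatorname{Re}\sum_\xi\sqrt{\nu(\xi)}\,\gamma_\xi\,i^m\big(M(\xi)-\xi^{\otimes m}\big)e^{i\omega\langle\xi,x\rangle/h}.$$
By (15) and Lemma 2, for each $x$ we have $\|b_h(x)\|\ge\beta h^k$ with probability at least $0.9$ over $\gamma$, where
$$\beta=\frac{c\sqrt d}{L\,\omega^k}\ \ge\ \frac{c\,d^{k/2}}{(\log d)^{(k+1)/2}} .$$
By Fubini's theorem, for each large $n$ some $\gamma\in\mathcal E$ satisfies this inequality on a set of $\phi$-measure at least $0.8$. The intersection of that set with $G_f$ has $f$-probability at least $1/2$. Lemma 4(b) completes the proof. ∎
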